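# The price of a prespecified center: a worst-case fourth-root law for combining unbiased and biased Gaussian estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity analysis that combines an unbiased and a biased estimator often reports one point estimate, surrounded by one confidence region for each bound on the bias. How much is lost by using the same center for every bound? We study this question in the multivariate b-value framework of Lin, Bickel and Ding (2026). The two estimators are independent $d$-dimensional Gaussian vectors with known covariance matrices, the standardized bias is bounded coordinatewise, and the regions are ellipsoids of a fixed shape and a fixed level of at least 90%. The price of a center is the largest ratio of its radius to the best radius for a known bound. When the bias is standardized by the covariance matrix of the difference of the estimators, we construct a weighted soft-thresholding estimator with price $O(d^{1/4})$, uniformly over covariance matrices and shapes. This order is optimal in the worst case. For a general standardization the price is $O\{(d\Lambda)^{1/4}\lambda^{-1/2}\}$, where $\lambda$ and $\Lambda$ are the extreme eigenvalues of the correlation matrix of the standardized difference. We give matching examples for every $\lambda\le 1/2$ and every order of $\Lambda$. In contrast, the existing precision-weighted, pretest and soft-thresholding estimators have unbounded worst-case price already for two independent coordinates.

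## 1 Introduction

Researchers who hold an unbiased but noisy estimator and a precise but possibly biased one seldom agree on how large the bias can be. With a vector parameter, they may also disagree about which coordinates are biased. Two examples illustrate the problem.

**Example 1.1.** A randomized trial and an observational study both estimate treatment effects in $d$ subgroups. One reader suspects confounding among older patients, and another among patients with severe disease. The published analysis should serve both.

**Example 1.2.** Least squares and instrumental variables both estimate a vector of regression coefficients. The coordinates are now correlated. Before bounding the bias coordinatewise, the analyst must decide whether and how to standardize it.

Lin, Bickel and Ding (2026), henceforth LBD, address such problems with a nested family of confidence regions indexed by a vector $b$ of bias bounds. Their b-value is the boundary in $b$ at which significance is lost. All their regions share a center that does not depend on $b$, and they recommend soft-thresholding for it. They leave open both the best center and the choice of standardization (their Section 4.1). We ask:

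> *How much larger must the regions around a prespecified center be than the best region for a known bias bound?*

We call the largest ratio of radii the *price* of the center. We fix a confidence level of at least 90% and an ellipsoidal shape, and obtain three answers in LBD's Gaussian model.

First, a weighted soft-thresholding estimator has price $O\{(d\Lambda)^{1/4}\lambda^{-1/2}\}$ for every design (Theorem 3.1). Here $\lambda$ and $\Lambda$ are the extreme eigenvalues of the correlation matrix of the standardized difference of the estimators. The bound is $O(d^{1/4})$ if we standardize by the covariance matrix of that difference. It is also $O(d^{1/4})$ if we standardize by the covariance matrix of the unbiased estimator and the biased one is at least as precise. It has no logarithmic factor and does not depend on the variance ratios. No such bound holds for LBD's three estimators, however they are tuned (Theorem 3.2).

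Second, the bound is sharp in the worst case. For *every* covariance matrix of the difference and *every* standardization, some split of that covariance between the two estimators forces a price of order at least $\max(d^{1/4},\Lambda^{1/2},\lambda^{-1/2})$ (Theorem 4.1). Explicit designs attain the full product (Theorem 4.2).

Third, the factor $d^{1/4}$ survives, in suitable designs, if the center may depend on $b$ and we require only that the regions be nested (Theorem 5.1). It therefore limits the b-value itself.

Our criterion is a confidence-radius version of the adaptation regret of Armstrong, Kline and Sun (2025). They build on Bickel (1984) and compute optimal estimators under squared error in low dimensions. Chakraborty and Maity (2026) study a similar ratio with Euclidean loss and Euclidean bias bounds. In their setting a single biased source costs at most logarithmic factors, whereas two sources can cost much more. The classical cost of not knowing which coordinates of a mean are large is about $2\log d$ in squared error (Donoho and Johnstone, 1994; Foster and George, 1994). Those results measure error in the metric of the noise. Here the loss and the noise have unrelated geometries.

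The closest work concerns linear functionals of a sparse vector observed in independent noise. The lower bounds of Cai and Low (2004) and Collier, Comminges and Tsybakov (2017) already imply a ratio of order $d^{1/4}$ for the sum of a vector with $\sqrt d$ nonzero entries. We reuse their prior in Theorems 4.2 and 5.1. Collier et al. (2018) and Xie and Huang (2025) adapt to the number of nonzero entries, the latter for general weights. Our upper bound competes with an oracle that knows the whole box, and it covers all quadratic losses and correlated noise. It shows that the sum is essentially the worst target in white noise. Theorem 4.1 shows that no correlation structure removes the obstruction, which requires a different argument.

**Notation.** Absolute values and inequalities between vectors are coordinatewise, and $\odot$ is the entrywise product. We write $e_j$ for the $j$th coordinate vector, $1_S$ for the indicator vector of a set $S$, and $\mathbf 1$ for the vector of ones. For $A\succeq0$, let $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=\langle x,x\rangle_A$. Total variation distance is denoted by TV. Throughout, $\zeta\in(0,0.1]$ is fixed, and $c$ and $C$ are positive constants that depend only on $\zeta$.

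## 2 Problem setup and a review of the existing centers

### 2.1 Problem setup

**Assumption 2.1.** We observe independent vectors $\hat\tau_0\sim N(\tau,\Sigma_0)$ and $\hat\tau_1\sim N(\tau+\Delta,\Sigma_1)$ in $\mathbb R^d$. The matrices $\Sigma_0,\Sigma_1\succ0$ are known, while $\tau$ and $\Delta$ are unknown.

Given a scaling matrix $\Sigma\succ0$, the relative bias is $\theta=\Sigma^{-1/2}\Delta$. A bias bound $b\in[0,\infty)^d$ asserts that $|\theta|\le b$. Regions have the form $\{\tau:\|\hat\tau-\tau\|_A\le r\}$ for a fixed nonzero shape matrix $A\succeq0$.

We call $(\Sigma_0,\Sigma_1,\Sigma,A)$ a *design*. LBD use $A=\Sigma_0^{-1}+\Sigma_1^{-1}$, which we call the *standard shape*. A matrix $A$ of rank one gives intervals for a single linear combination.

**Definition 2.1.** The radius of an estimator $\hat\tau$ at the bound $b$ is
$$R(\hat\tau,b)=\inf\Big\{r\ge0:\ \inf_{\tau\in\mathbb R^d,\,|\theta|\le b}\mathrm P(\|\hat\tau-\tau\|_A\le r)\ge1-\zeta\Big\}.$$
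The oracle radius, the price of $\hat\tau$, and the optimal price are
$$R^*(b)=\inf_{\hat\tau}R(\hat\tau,b),\qquad \Pi(\hat\tau)=\sup_b\frac{R(\hat\tau,b)}{R^*(b)},\qquad \Pi^*=\inf_{\hat\tau}\Pi(\hat\tau).$$

The infima range over all estimators, including nonlinear and randomized ones. The oracle may use a different estimator for each $b$.

### 2.2 The existing centers: a review

Put $W=\Sigma_0+\Sigma_1$, $V=\Sigma^{-1/2}W\Sigma^{-1/2}$ and $H=\Sigma_0W^{-1}\Sigma^{1/2}$. The data are equivalent to the standardized difference and the precision-weighted estimator:
$$Y=\Sigma^{-1/2}(\hat\tau_1-\hat\tau_0)=\theta+Z,\qquad \hat\tau_{\rm PW}=\hat\tau_0+HY=\tau+H\theta+\xi.\tag{2.1}$$
Here $Z\sim N(0,V)$ and $\xi\sim N\{0,(\Sigma_0^{-1}+\Sigma_1^{-1})^{-1}\}$ are independent.

LBD's precision-weighted, pretest and soft-thresholding estimators all have the form
$$\hat\tau_0+h\,(\hat\tau_{\rm PW}-\hat\tau_0)\tag{2.2}$$
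for a real-valued statistic $h$. They take $h$ to be, respectively, one, the indicator that a pretest accepts, and a nonincreasing function of the pretest statistic.

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of the *correlation* matrix of $Y$, so that $0<\lambda\le1\le\Lambda\le d$. If $\Sigma=W$, then $\lambda=\Lambda=1$. If $\Sigma=\Sigma_0\succeq\Sigma_1$, then $I_d\preceq V\preceq2I_d$, and hence $\lambda\ge1/2$ and $\Lambda\le2$. If $\Sigma=I_d$, any nonsingular correlation matrix can occur.

## 3 Weighted soft-thresholding, its confidence regions, and the b-value

Multiplying $Y_j$, $\theta_j$ and $b_j$ by a positive constant, and dividing the $j$th column of $H$ by it, changes no price. In Sections 3.1 and 3.2 we use this freedom to set $V_{jj}=1$ for all $j$.

### 3.1 Point estimation

The weight $a_j=\|He_j\|_A$ measures how much the $j$th bias coordinate affects $\hat\tau_{\rm PW}$. Let $\eta(y;u)=\operatorname{sign}(y)(|y|-u)_+$. For $t\ge0$, define
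$$[\eta_t(y)]_j=\eta\{y_j;(ta_j-1)_+\},\qquad \hat\tau(t)=\hat\tau_{\rm PW}-H\eta_t(Y).\tag{3.1}$$
This path is continuous and piecewise linear. It starts at $\hat\tau_0$ and is eventually constant. We denote its final value by $\hat\tau(\infty)$, which equals $\hat\tau_{\rm PW}$ when all weights are positive.

The distribution of
$$Q=\sup_{t\ge0}\ t\,\|H\eta_t(Z)\|_A$$
involves no unknown parameter. Let $q>0$ be its $1-\zeta/2$ quantile. Following the principle of Lepski (1991), we move along the path as far as the earlier estimates allow:
$$\hat t=\max\big\{t\in[0,\infty]:\ s\,\|\hat\tau(s)-\hat\tau(t)\|_A\le4q\ \text{ for all }0\le s<t\big\}.\tag{3.2}$$
The maximum exists because the set is closed and contains zero. The *weighted soft-thresholding estimator* is $\hat\tau_{\rm WST}=\hat\tau(\hat t)$. It does not depend on $b$.

When $d=1$, the constraint in (3.2) is a fixed upper bound on $\min\{|Y|,(ta_1-1)_+\}$. The estimator is then LBD's soft-thresholding estimator with a particular threshold.

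When $d>1$, more influential coordinates receive larger thresholds. This reverses the ordering used by Xie and Huang (2025) for a known number of nonzero entries. The reason is that our oracle may know an influential coordinate to be unbiased, and it then incurs none of the noise in that coordinate of $Y$.

### 3.2 Confidence regions and the b-value

Two functions of the bias bound govern the radius:
$$v(b)=\Big\{\sum_{j=1}^da_j^2\min(b_j^2,1)\Big\}^{1/2},\qquad \omega(b)=\max\{\|Hx\|_A:\ |x|\le b,\ \|x\|_2\le1\}.$$
The first accumulates the difficulty of the separate coordinates. The second is a modulus of continuity in the sense of Donoho (1994). The next lemma shows that the oracle must pay for both.

**Lemma 3.1.** For every design and every $b$,
$$R^*(b)\ge\max\Big\{(\mathrm E\|\xi\|_A^2/5)^{1/2},\ \lambda^{1/2}\omega(b),\ \lambda^{1/2}v(b)/10\Big\}.$$

We also need to control the critical value.

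**Lemma 3.2.** For every design, $\mathrm EQ^2\le4d\Lambda$.

The supremum over $t$ costs no logarithm because coordinate $j$ contributes appreciably only when $t$ is of order $1/a_j$.

**Theorem 3.1.** Under Assumption 2.1, let $r_0$ be the $1-\zeta/2$ quantile of $\|\xi\|_A$, and set
$$r(b)=r_0+6\max\big[\omega(b),\ \{2q\,v(b)\,\omega(b)\}^{1/2}\big].$$
For every design and every $b$,
$$R(\hat\tau_{\rm WST},b)\le r(b)\le C\,(d\Lambda)^{1/4}\lambda^{-1/2}R^*(b).$$
In particular, $\Pi(\hat\tau_{\rm WST})\le Cd^{1/4}$ if $\Sigma=\Sigma_0+\Sigma_1$, or if $\Sigma=\Sigma_0\succeq\Sigma_1$.

The function $r(b)$ is nondecreasing in every coordinate. The regions $\{\tau:\|\hat\tau_{\rm WST}-\tau\|_A\le r(b)\}$ are therefore valid and nested. Their b-value is the boundary of $\{b:r(b)\ge\|\hat\tau_{\rm WST}\|_A\}$.

The theorem also gives a power guarantee. If $|\theta|\le b$ and $\|\tau\|_A>2r(b)$, then with probability at least $1-\zeta$ the test of $\tau=0$ is still significant at $b$.

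**Remark 3.1 (Computing the radius).** We can replace $\omega(b)^2$ by the value of the semidefinite program
$$\max\{\operatorname{tr}(H^\top AHX):\ X\succeq0,\ \operatorname{tr}X\le1,\ X_{jj}\le b_j^2\text{ for all }j\}.$$
Nesterov (1998) shows that semidefinite relaxation overstates the maximum of a positive semidefinite quadratic form on a box by a factor of at most $\pi/2$. Applying this to the box with half-widths $X_{jj}^{1/2}$ places the value between $\omega(b)^2$ and $(\pi/2)\omega(b)^2$. Theorem 3.1 thus remains true, and no vertices need to be enumerated.

### 3.3 Comparison with the existing centers

Estimators of the form (2.2) shrink all coordinates by the same factor. A large bias in one coordinate then destroys the gain in the others.

**Theorem 3.2.** Let $d=2$, $\Sigma=\Sigma_0=I_2$ and $\Sigma_1=\operatorname{diag}(1/\gamma,1)$ with $\gamma\ge1$, and use the standard shape. Every estimator of the form (2.2) has price at least $c\gamma^{1/2}$, whereas $\Pi(\hat\tau_{\rm WST})\le C$.

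**Remark 3.2.** Definition 2.1 requires coverage on the whole box. Theorem 4.3 of LBD checks only its vertices, which is not sufficient in general.

To see this, take the design above, $h=\min(1,\sqrt6/\|Y\|_{V^{-1}})$ and $b=BV^{1/2}\mathbf 1$. Let $B\to\infty$ and then $\gamma\to\infty$. The law of $\|\hat\tau-\tau\|_A/\gamma^{1/2}$ tends to $|N(\sqrt3,1)|$ at every vertex, but to $|N(\sqrt6,1)|$ at $\theta=(b_1,0)^\top$. A 95% region calibrated at the vertices has limiting coverage of about 82% at that point.

### 3.4 Generalization to dependent and multiple estimators

The general bound in Theorem 3.1 uses only the representation (2.1), and its proof does not require $\tau$ and $\theta$ to have the same dimension. For jointly Gaussian estimators with a known nonsingular covariance matrix, that representation holds with $H=-\operatorname{cov}(\hat\tau_0,Y)V^{-1}$, where $V=\operatorname{cov}(Y)$, and with $\xi$ centered Gaussian and independent of $Z$. If all $a_j$ vanish, the bound is trivial. It therefore covers dependent estimators, and also $K$ biased estimators of a scalar, with $d=K$.

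## 4 Lower bounds for prespecified centers

We first show that the dimension and both eigenvalues must enter the bound. The pair $(W,\Sigma)$ determines $\lambda$ and $\Lambda$, and we allow it to be arbitrary.

**Theorem 4.1.** Fix any $d\times d$ matrices $W\succ0$ and $\Sigma\succ0$. There exist $0\prec\Sigma_1\preceq\Sigma_0$ with $\Sigma_0+\Sigma_1=W$ such that, under Assumption 2.1 and with the standard shape,
$$\Pi^*\ge c\max\big(d^{1/4},\ \Lambda^{1/2},\ \lambda^{-1/2}\big).$$

The proof rests on a dichotomy. If changing the signs of coordinates can greatly stretch the Mahalanobis norm, then two biases with disjoint supports are hard to distinguish and call for very different corrections. Otherwise a random set of about $\sqrt d$ coordinates is well conditioned on average. An oracle that knows this set does well, but the data reveal almost nothing about a bias hidden in it.

The next theorem shows that the separate losses can multiply exactly as in Theorem 3.1.

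**Theorem 4.2.** Let $m\ge1$ and $d\ge2m$ be integers, and let $\lambda_0\in(0,1/2]$. There is a design with $\Sigma=I_d$, $\Sigma_1\preceq\Sigma_0$ and the standard shape for which $\lambda=\lambda_0$, $m\le\Lambda\le2m$, and
$$\Pi^*\ge c\,(d\Lambda)^{1/4}\lambda^{-1/2}.$$

The design uses equicorrelated blocks. Within a block, a shift in the common noise factor can disguise which half is biased. Kotekal and Gao (2023) study sparse estimation under such noise.

These results separate two scalings that LBD offer as simple defaults. Among designs with $\Sigma_1\preceq\Sigma_0$, the choice $\Sigma=\Sigma_0$ always admits a center with price $O(d^{1/4})$. With $\Sigma=I_d$, the optimal price can be arbitrarily large even when $d=2$. The two choices express different assumptions about the bias, so this is a consideration in choosing between them rather than a proof that one is right.

## 5 Generalization to bias-dependent centers

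One might hope to avoid the price by letting the center move with $b$. We now keep only the structure needed to define a b-value.

**Definition 5.1.** A *valid nested family* consists of random sets $\mathcal C(b)\subset\mathbb R^d$ such that $\mathcal C(b)\subset\mathcal C(b')$ whenever $b\le b'$, and $\mathrm P\{\tau\in\mathcal C(b)\}\ge1-\zeta$ whenever $|\theta|\le b$.

**Theorem 5.1.** Under Assumption 2.1, let $\Sigma=\Sigma_0=I_d$ and $\gamma\ge1$. Consider either of the following designs, with the stated rate $\psi$:

1. $\Sigma_1=\gamma^{-1}I_d$ and $A=\mathbf 1\mathbf 1^\top$, with $\psi=\min(d^{1/4},\gamma^{1/2})$;
2. $\Sigma_1=I_d-(1-\gamma^{-1})\mathbf 1\mathbf 1^\top/d$ and the standard shape, with $\psi=\min\{d^{1/4},(\gamma/d)^{1/2}\}$.

For every valid nested family, there is a parameter $(\tau,\theta)$ at which
$$\|\tau\|_A\ge c\,\psi R^*(|\theta|)\qquad\text{and}\qquad \mathrm P\{0\in\mathcal C(0),\ \tau\in\mathcal C(|\theta|)\}\ge0.3.$$

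The event in Theorem 5.1 has two interpretations. First, $\mathcal C(|\theta|)$ contains both $0$ and $\tau$, so its diameter is at least $c\psi$ oracle radii. Second, the test of $\tau=0$ is insignificant at every bias level. An analyst who commits to $b=|\theta|$, by contrast, has power $1-\zeta$ as soon as $\|\tau\|_A>2R^*(b)$.

In the second design, $\psi=d^{1/4}$ when $\gamma\ge d^{3/2}$. Thus Theorem 3.1 is sharp in the worst case for the scaling $\Sigma=\Sigma_0$, even among all valid nested families.

The first design is Example 1.1 with independent subgroups and the average effect as the target. There $\hat\tau_0$ has price $(1+\gamma)^{1/2}$, because $\hat\tau_{\rm PW}$ is minimax at $b=0$ and $R^*$ is nondecreasing. Theorems 3.1 and 5.1 therefore give
$$c\min(d^{1/4},\gamma^{1/2})\le\Pi^*\le C\min(d^{1/4},\gamma^{1/2}).$$
With $d\ge\gamma^2$ subgroups, no center improves on the price of the trial alone by more than a constant factor.

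## 6 Discussion

In the multivariate b-value framework with a well-conditioned standardization, weighted soft-thresholding reduces the worst-case price from unbounded to order $d^{1/4}$. No center reduces that order further.

Our constants are not tuned for practice, and the lower bounds use large variance ratios. Individual designs can be much cheaper. For instance, if $V$ and $H^\top AH$ are diagonal, the universal threshold of Donoho and Johnstone (1994), combined with Lemma 3.1, gives price $O[\{\log(2d)\}^{1/2}]$. We do not determine $\Pi^*$ for every design, and our upper bound does not cover norms other than ellipsoidal ones.

# Supplementary materials

Appendix A proves the theorems, and Appendix B proves the lemmas.

Several lower bounds use the *submodel* $\tau=-H\theta$. In it, $\hat\tau_{\rm PW}=\xi$ has a fixed law and is independent of $Y$. Hence the total variation distance between two mixtures of data distributions equals the distance between the corresponding laws of $Y$.

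## A Proofs of the main results

### A.1 Proof of Theorem 3.1

Fix $b$ and $|\theta|\le b$, and write $v=v(b)$ and $\omega=\omega(b)$. Define
$$D(t)=\eta_t(\theta+Z)-\eta_t(Z)-\theta.$$
The map $y\mapsto y-\eta(y;u)$ clips $y$ to $[-u,u]$. It is 1-Lipschitz and bounded by $u$, so
$$|D_j(t)|\le\min\{b_j,\,2(ta_j-1)_+\}\le2ta_j\min(b_j,1).$$
The second inequality uses the fact that the middle term vanishes unless $ta_j>1$.

Thus $|D(t)|\le b$ and $\|D(t)\|_2\le2tv$, which makes $D(t)/\max(1,2tv)$ feasible in the definition of $\omega$. Since $\hat\tau(t)-\tau-\xi=-H\eta_t(Z)-HD(t)$, every $t>0$ satisfies
$$\|\hat\tau(t)-\tau-\xi\|_A\le Q/t+\omega\max(1,2tv).\tag{A.1}$$

We work on the event $\{Q\le q,\ \|\xi\|_A\le r_0\}$, which has probability at least $1-\zeta$. Take any positive $\beta\ge\max\{\omega,(2qv\omega)^{1/2}\}$, and put $t^*=q/\beta$. For $0<t\le t^*$, the last term of (A.1) is at most $\beta\le q/t$. Therefore
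$$\|\hat\tau(t)-\tau-\xi\|_A\le2q/t\qquad(0<t\le t^*).$$

It follows that $s\|\hat\tau(s)-\hat\tau(t^*)\|_A\le4q$ for all $s<t^*$, so $\hat t\ge t^*$. Either $\hat t=t^*$, or (3.2) applies with $s=t^*$. In both cases $\|\hat\tau(\hat t)-\hat\tau(t^*)\|_A\le4\beta$. Hence
$$\|\hat\tau_{\rm WST}-\tau\|_A\le r_0+2\beta+4\beta.$$
Taking the infimum over $\beta$ proves $R(\hat\tau_{\rm WST},b)\le r(b)$.

Markov's inequality and Lemmas 3.1 and 3.2 give
$$r_0\le(10/\zeta)^{1/2}R^*(b),\qquad q\le(8d\Lambda/\zeta)^{1/2},$$
$$\omega\le\lambda^{-1/2}R^*(b),\qquad v\le10\lambda^{-1/2}R^*(b).$$
Substituting these into $r(b)$ proves the second inequality. The final claim follows from the bounds on $\lambda$ and $\Lambda$ in Section 2.2. ∎

### A.2 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1.

For the lower bound, we have $A=\operatorname{diag}(1+\gamma,2)$ and $H=\operatorname{diag}\{\gamma/(1+\gamma),1/2\}$. Take $b=(0,B)^\top$. Under this bound, the estimator $(\hat\tau_{{\rm PW},1},\hat\tau_{0,2})^\top$ has mean squared $A$-error equal to 3. Hence $R^*(b)\le(3/\zeta)^{1/2}$ for all $B$.

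Suppose that an estimator of the form (2.2) has finite price $\Pi$, and put $r=\Pi(3/\zeta)^{1/2}$. At $\tau=0$ and $\theta=b$, write $U=\hat\tau_0\sim N(0,I_2)$. With probability at least $1-\zeta$,
$$|U_2+hY_2/2|\le r\qquad\text{and}\qquad |U_1|\le r(1+\gamma)^{-1/2}+|hY_1|.$$
The first inequality gives $|hY_1|\le2(r+|U_2|)|Y_1|/|Y_2|$. This bound tends to zero in probability as $B\to\infty$. Thus $\mathrm P\{|U_1|\le r(1+\gamma)^{-1/2}\}\ge0.9$, which forces $r\ge(1+\gamma)^{1/2}$. ∎

### A.3 Proof of Theorem 4.1

Put $\Omega=V^{-1}$. For $w\in\mathbb R^d$ and a set $S$ of coordinates, define
$$\sigma_w(S)^2=w_S^\top(\Omega_{SS})^{-1}w_S=\max\{(w^\top x)^2:\ \operatorname{supp}x\subset S,\ \|x\|_\Omega\le1\},$$
with $\sigma_w(\emptyset)=0$. This is the variance of the generalized least squares estimator of $w^\top\theta$ when $\theta$ is known to be supported in $S$. The first lemma converts a pair of priors into a design.

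**Lemma A.1.** Fix $W,\Sigma\succ0$, $w\in\mathbb R^d$ and $\delta,\rho>0$. Let $\pi_\pm$ be finitely supported priors on $\theta$, and let $P_\pm$ be the resulting laws of $Y$. Suppose that finite sets $\Theta_\pm$ satisfy:

- (a) $\mathrm{TV}(P_+,P_-)+\pi_+(\Theta_+^c)+\pi_-(\Theta_-^c)\le1/2$;
- (b) $w^\top(\theta-\theta')\ge\delta$ for all $\theta\in\Theta_+$ and $\theta'\in\Theta_-$;
- (c) $\sigma_w(\operatorname{supp}\theta)\le\rho$ for all $\theta\in\Theta_+\cup\Theta_-$.

Then there exist $0\prec\Sigma_1\preceq\Sigma_0$ with sum $W$ for which the standard shape gives $\Pi^*\ge(\zeta/8)^{1/2}\delta/\rho$.

These conditions are unaffected by rescaling the coordinates of $\theta$ and $Y$ and inversely rescaling those of $w$. When verifying them, we may therefore assume that $\Omega_{jj}=1$. Define
$$\kappa=\max\{\|\epsilon\odot x\|_\Omega:\ \epsilon\in\{\pm1\}^d,\ \|x\|_\Omega=1\}\ge1.$$
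The second lemma is an average-case statement in the spirit of restricted invertibility (Bourgain and Tzafriri, 1987).

**Lemma A.2.** Suppose that $\Omega$ has unit diagonal. Let $S$ contain each coordinate independently with probability $p=1/n$, where $n$ is a positive integer. Then $\mathrm E\operatorname{tr}\{(\Omega_{SS})^{-1}\}\le dp(2+\kappa^2p)$.

*Step 1: a price of order $\kappa$.* Choose $x$ and $\epsilon$ attaining $\kappa$, and put $y=\epsilon\odot x$. Define
$$\theta_+=(y+x)/2,\qquad\theta_-=(y-x)/2,\qquad w=\epsilon\odot(\Omega y)/\kappa.$$
The point masses at $\theta_\pm$ give $\mathrm{TV}=2\Phi(1/2)-1<1/2$, where $\Phi$ is the standard normal distribution function. Also $w^\top(\theta_+-\theta_-)=\kappa$.

The vector $\epsilon$ is constant on the support of $\theta_+$ and on the support of $\theta_-$. For any $z$ supported in one of these sets,
$$|w^\top z|=|\langle y,z\rangle_\Omega|/\kappa\le\|z\|_\Omega.$$
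Lemma A.1 with $\delta=\kappa$ and $\rho=1$ gives a design with $\Pi^*\ge c\kappa$.

Every diagonal sign matrix $J$ satisfies $J\Omega J\preceq\kappa^2\Omega$. Inverting and conjugating by $J$ yields $\kappa^{-2}JVJ\preceq V\preceq\kappa^2JVJ$. Averaging over $J$ replaces $JVJ$ by the diagonal part of $V$. Hence $\kappa\ge\max(\Lambda^{1/2},\lambda^{-1/2})$.

*Step 2: a price of order $d^{1/4}$.* Step 1 suffices if $\kappa>d^{1/4}$ or $d<160^2$, so assume neither holds. Put $p=1/\lceil\sqrt d\rceil$. Then
$$dp\ge\sqrt d/2\ge80,\qquad dp^2\le1,\qquad\kappa^2p\le1.$$
Let $S$ be as in Lemma A.2, and let $\epsilon$ be an independent uniform sign vector. Set $\theta=\mu\,\epsilon\odot1_S$ with $\mu=0.1$. Write $P_\epsilon$ for the law of $Y$ given $\epsilon$, and $\bar P$ for its average over $\epsilon$.

Each $\epsilon_j$ is independent of $(\epsilon_{-j},\theta_{-j})$. The chain rule for mutual information therefore gives
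$$I(\epsilon;Y)\le\sum_jI(\epsilon_j;Y\mid\epsilon_{-j},\theta_{-j}).$$
Given $(\epsilon_{-j},\theta_{-j})$, the statistic $e_j^\top\Omega(Y-\sum_{i\ne j}\theta_ie_i)\sim N(\theta_j,1)$ is sufficient for $\theta_j$. Its law given $\epsilon_j$ is $(1-p)N(0,1)+pN(\mu\epsilon_j,1)$.

This mixture has chi-squared divergence $p^2(e^{\mu^2}-1)$ from $N(0,1)$. That number bounds its Kullback–Leibler divergence from $N(0,1)$, and hence bounds the $j$th term above. Thus $I(\epsilon;Y)\le e^{\mu^2}-1$. Pinsker's and Jensen's inequalities give
$$\mathrm E\,\mathrm{TV}(P_\epsilon,P_{-\epsilon})\le2\,\mathrm E\,\mathrm{TV}(P_\epsilon,\bar P)\le\{2I(\epsilon;Y)\}^{1/2}<0.15.$$

Call $S$ *good* for $\epsilon$ if $|S|\ge dp/2$ and $\sigma_\epsilon(S)^2\le30dp$. Averaging first over the signs and then using Lemma A.2 gives $\mathrm E\,\sigma_\epsilon(S)^2\le3dp$. By Chebyshev's and Markov's inequalities, $S$ fails to be good with probability at most $4/(dp)+0.1\le0.15$. Consequently, some fixed $\epsilon$ satisfies
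$$\mathrm{TV}(P_\epsilon,P_{-\epsilon})+2\,\mathrm P(S\text{ is not good for }\epsilon)<1/2.$$

For this $\epsilon$, let $\pi_\pm$ be the law of $\pm\mu\,\epsilon\odot1_S$, and let $\Theta_\pm$ collect its values at good sets. Lemma A.1 applies with $w=\epsilon$, $\delta=\mu dp$ and $\rho^2=30dp$. It gives a design with $\Pi^*\ge cd^{1/4}$. Choosing whichever of the two designs has the larger price completes the proof. ∎

### A.4 Proof of Theorem 4.2

We use the standard sparse mixture calculation.

**Lemma A.3.** Let $T$ be uniform among the subsets of $\{1,\dots,n\}$ of size $k=\lfloor\sqrt n\rfloor$. If $\nu^2\le1/2$, the mixture over $T$ of $N(\nu1_T,I_n)$ is at total variation distance less than $1/2$ from $N(0,I_n)$.

Let $n=\lfloor d/(2m)\rfloor$. Take $W=V$ block diagonal, with $n$ blocks equal to $\lambda_0I_{2m}+(1-\lambda_0)\mathbf 1\mathbf 1^\top$ and the identity on any remaining coordinates. Then $\lambda=\lambda_0$ and $\Lambda=\lambda+2m(1-\lambda)\in[m,2m]$.

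Split block $i$ into halves $F_i$ and $G_i$. For $T\subset\{1,\dots,n\}$, define
$$\theta(T)=\frac12\sum_{i\in T}1_{F_i}-\frac12\sum_{i\notin T}1_{G_i},\qquad w=\sum_{i=1}^n1_{F_i}.$$
Let $\pi_-$ be the point mass at $\theta(\emptyset)$. Let $\pi_+$ be the law of $\theta(T)$, with $T$ as in Lemma A.3. Take $\Theta_\pm$ to be the supports of these priors.

Adding $i$ to $T$ shifts $\theta$ by $\frac12 1_{F_i\cup G_i}$. These shifts are $\Omega$-orthogonal and have squared $\Omega$-norm $m/(2\Lambda)\le1/2$. After centering and whitening, Lemma A.3 gives condition (a). Condition (b) holds with $\delta=mk/2$.

If $\theta$ is supported in $\operatorname{supp}\theta(T)$, then $\sum_{i\in T}(1_{F_i}-1_{G_i})^\top Y$ is unbiased for $w^\top\theta$ and has variance $2m\lambda|T|$. By the Gauss–Markov theorem, condition (c) holds with $\rho^2=2m\lambda k$.

Finally, $k\ge\sqrt n/2$ and $n\ge d/(4m)$, so
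$$\frac{\delta^2}{\rho^2}=\frac{mk}{8\lambda}\ge\frac{(md)^{1/2}}{32\lambda}\ge\frac{(d\Lambda/2)^{1/2}}{32\lambda}.$$
Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 5.1

Let $S$ be a uniform subset of size $k=\lfloor\sqrt d\rfloor$. Put $\theta=1_S/2$ and $\tau=-H\theta$. In both designs $V=I_d+\Sigma_1\succeq I_d$. Adding independent noise cannot increase total variation, so Lemma A.3 places the resulting mixture within distance $1/2$ of the law at $\tau=\theta=0$.

Under the mixture, $0\in\mathcal C(0)$ thus has probability at least $1/2-\zeta$. The event $\tau\in\mathcal C(|\theta|)$ has probability at least $1-\zeta$. For some fixed $S$, the two events therefore hold together with probability at least $1/2-2\zeta\ge0.3$.

It remains to compare $\|\tau\|_A$ with the oracle radius. In both designs $H=(I_d+\Sigma_1)^{-1}$ and $H\mathbf 1=\gamma\mathbf 1/(1+\gamma)$, so $|\mathbf 1^\top\tau|\ge k/4$. For any bias supported in $S$, the estimator $\hat\tau_{\rm PW}-H(Y\odot1_S)$ has error $\xi-H(Z\odot1_S)$. We bound its second moment using $V\preceq2I_d$ and $H\preceq I_d$, and apply Markov's inequality.

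In the first design, this gives
$$\|\tau\|_A^2\ge k^2/16\ge d/64,\qquad\zeta R^*(|\theta|)^2\le d/\gamma+2\sqrt d.$$

In the second design, $A=2I_d+(\gamma-1)\mathbf 1\mathbf 1^\top/d$, and
$$\|\tau\|_A^2\ge\frac{\gamma k^2}{16d}\ge\frac{\gamma}{64},\qquad\zeta R^*(|\theta|)^2\le d+4k+\frac{2\gamma k}{d}\le5d+\frac{2\gamma}{\sqrt d}.$$
In each case $\|\tau\|_A\ge c\psi R^*(|\theta|)$. ∎

## B Proofs of the lemmas

### B.1 Proof of Lemma 3.1

We begin with a moment fact. Let $X=\|\sum_jU_jx_j\|_A^2$, where the $x_j$ are fixed vectors and the $U_j$ are independent symmetric variables with $\mathrm EU_j^4\le3(\mathrm EU_j^2)^2$. Expanding the square gives $\mathrm EX^2\le3(\mathrm EX)^2$. If $\mathrm EX>0$, the Paley–Zygmund inequality gives $\mathrm P(X>\mathrm EX/5)\ge16/75>0.2$. Hence
$$\mathrm P(X>r^2)\le0.2\quad\Longrightarrow\quad r^2\ge\mathrm EX/5.\tag{B.1}$$

Now suppose that some estimator $\hat\tau$ has coverage at least $1-\zeta$ with radius $r$ under the bound $b$.

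First, take $\theta=0$. For a Gaussian location parameter, the observation is minimax among randomized estimators under every loss with convex symmetric sublevel sets (van der Vaart, 1998, Proposition 8.6). Applied to $\hat\tau_{\rm PW}$, this gives $\mathrm P(\|\xi\|_A>r)\le\zeta$. Then (B.1) yields $r^2\ge\mathrm E\|\xi\|_A^2/5$.

Second, let $x$ attain $\omega(b)$, and take $\theta=\pm\lambda^{1/2}x$ in the submodel. Since $V\succeq\lambda I_d$, the two laws have total variation distance at most $2\Phi(1)-1<1-2\zeta$. The two coverage events must therefore intersect. The triangle inequality gives $r\ge\lambda^{1/2}\omega(b)$.

Third, we use a coupling form of Assouad's argument. Put $m_j=0.4\lambda^{1/2}\min(b_j,1)\le b_j$. The densities of $N(m_j,\lambda)$ and $N(-m_j,\lambda)$ overlap in mass at least $2\Phi(-0.4)>2/3$. We can thus write
$$N(\pm m_j,\lambda)=\tfrac23L_j+\tfrac13L_j^{\pm}$$
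for probability measures $L_j$ and $L_j^\pm$.

Independently for each $j$, draw a uniform sign $\epsilon_j$ and proceed as follows. With probability $2/3$, draw $Y_j^\circ$ from $L_j$ and let $\epsilon_j'$ be a fresh uniform sign. Otherwise draw $Y_j^\circ$ from $L_j^{\epsilon_j}$ and put $\epsilon_j'=\epsilon_j$. Obtain $Y$ by adding independent $N(0,V-\lambda I_d)$ noise to $Y^\circ$, and draw $\xi$ independently.

Given $\epsilon$, the data follow the submodel with $\theta=\epsilon\odot m$. Given $\epsilon'$, they follow it with $\theta=\epsilon'\odot m$. With probability at least $1-2\zeta$, the estimator is within $r$ of both targets. On that event $\|H(U\odot m)\|_A\le r$, where $U=(\epsilon-\epsilon')/2$.

The $U_j$ are independent and symmetric, with $\mathrm EU_j^2=\mathrm EU_j^4=1/3$. By (B.1),
$$r^2\ge\frac1{15}\sum_ja_j^2m_j^2\ge\frac{\lambda v(b)^2}{100}.\qquad∎$$

### B.2 Proof of Lemma 3.2

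Let $u_j$ be vectors with $\|u_j\|_A=1$, and let the $g_j(Z_j)$ be centered and square integrable. Then
$$\mathrm E\Big\|\sum_ju_jg_j(Z_j)\Big\|_A^2\le\Lambda\sum_j\mathrm Eg_j(Z_j)^2.\tag{B.2}$$
This inequality is known (see Guo and Zhang, 2022), and we recall the argument. If $g_{jk}$ are the normalized Hermite coefficients of $g_j$, the left side equals
$$\sum_{k\ge1}\sum_{i,j}g_{ik}g_{jk}\langle u_i,u_j\rangle_A(V_{ij})^k.$$
By the Schur product theorem, the matrix $B_k$ with entries $\langle u_i,u_j\rangle_A(V_{ij})^{k-1}$ is positive semidefinite. It has unit diagonal, so $(\Lambda I-V)\odot B_k\succeq0$ gives $V\odot B_k\preceq\Lambda I$. This proves (B.2).

Define $f(z,x)=x\,\eta\{z;(x-1)_+\}$ for $x\ge0$. Coordinates with $a_j=0$ do not affect $Q$. For the others, put $u_j=He_j/a_j$. Then
$$Q=\sup_t\|G(t)\|_A,\qquad G(t)=\sum_ju_jf(Z_j,ta_j).$$
Both $f$ and $\partial_xf$ are odd in $z$. With $\bar z=1+|z|$, direct calculation gives $|f(z,x)|\le x(\bar z-x)_+$. For almost every $x$, the derivative $\partial_xf(z,x)$ is bounded in absolute value by $\bar z$, and it vanishes when $x>\bar z$. Hence
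$$\int_0^\infty f^2\,\frac{dx}x\le\frac{\bar z^4}{12},\qquad\int_0^\infty(x\,\partial_xf)^2\,\frac{dx}x\le\frac{\bar z^4}2.\tag{B.3}$$

The path $G$ is absolutely continuous, and it vanishes at zero and for large $t$. The total variation of $\|G\|_A^2$ is thus at least $2Q^2$. It follows that
$$Q^2\le\int_0^\infty\|G(t)\|_A\,\|tG'(t)\|_A\,\frac{dt}t.$$
Take expectations and apply the Cauchy–Schwarz inequality. Then apply (B.2) to $G(t)$ and to $tG'(t)$, substitute $x=ta_j$ in the $j$th term, and use (B.3). We obtain
$$\mathrm EQ^2\le\frac{d\Lambda}{\sqrt{24}}\,\mathrm E(1+|Z_1|)^4=\frac{10+12\sqrt{2/\pi}}{\sqrt{24}}\,d\Lambda<4d\Lambda.\qquad∎$$

### B.3 Proof of Lemma A.1

Put $M=(2d)^{1/2}/\rho$, and define
$$\Sigma_1=\Sigma^{1/2}(2\Omega+M^2ww^\top)^{-1}\Sigma^{1/2},\qquad\Sigma_0=W-\Sigma_1.$$
Then $0\prec\Sigma_1\preceq W/2\preceq\Sigma_0$. For the standard shape, $\mathrm E\|\xi\|_A^2=d$ and $A^{-1}\Sigma_1^{-1}=\Sigma_0W^{-1}$. Therefore
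$$H^\top AH=\Sigma^{1/2}(\Sigma_1^{-1}-W^{-1})\Sigma^{1/2}=\Omega+M^2ww^\top.\tag{B.4}$$

Let $\theta\in\Theta_+\cup\Theta_-$ have support $S$, and let $\hat\theta$ be the generalized least squares estimator supported in $S$. Under the bound $b=|\theta|$, the estimator $\hat\tau_{\rm PW}-H\hat\theta$ has mean squared $A$-error
$$d+|S|+M^2\sigma_w(S)^2\le4d.$$
Thus $R^*(|\theta|)\le\bar R:=2(d/\zeta)^{1/2}$.

Suppose that some estimator satisfies $\Pi(\hat\tau)\bar R<r<M\delta/2$. Work in the submodel, and let $E_\pm$ be the event that $\hat\tau$ lies within $r$ of the set $-H\Theta_\pm$. By (B.4) and condition (b), these events are disjoint. Their probabilities under the respective mixtures therefore sum to at most $1+\mathrm{TV}(P_+,P_-)$.

On the other hand, coverage shows that the probability of $E_\pm$ is at least $1-\zeta-\pi_\pm(\Theta_\pm^c)$. Condition (a) now gives $1-2\zeta\le1/2$, a contradiction. Hence
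$$\Pi^*\ge\frac{M\delta}{2\bar R}=(\zeta/8)^{1/2}\frac\delta\rho.\qquad∎$$

### B.4 Proof of Lemma A.2

Fix $j$, and assign the other coordinates independently and uniformly to $n$ groups. Let $y_l$ be the $\Omega$-orthogonal projection of $e_j$ onto the vectors supported in group $l$. Put
$$x_l=\|e_j-y_l\|_\Omega^{-2}\ge1,\qquad X=\sum_{l=1}^nx_l.$$
By the Schur complement formula, each $x_l$ has the law of $[(\Omega_{SS})^{-1}]_{jj}$ given $j\in S$.

Fix the groups. Averaging over signs shows that some $s\in\{\pm1\}^n$ makes $z=\sum_ls_lx_l(y_l-e_j)$ satisfy $\|z\|_\Omega^2\le X$. The vectors $e_j,y_1,\dots,y_n$ have disjoint supports. Changing the signs of coordinates therefore turns $z$ into
$$z'=\sum_lx_ly_l+\Big|\sum_ls_lx_l\Big|\,e_j.$$
Since $\|e_j\|_\Omega=1$ and $\langle y_l,e_j\rangle_\Omega=1-1/x_l$, we have
$$0\le X-n\le\langle z',e_j\rangle_\Omega\le\|z'\|_\Omega\le\kappa X^{1/2}.$$
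Squaring gives $X\le2n+\kappa^2$, so $\mathrm Ex_1\le2+\kappa^2p$. Multiplying by $\mathrm P(j\in S)=p$ and summing over $j$ proves the claim. ∎

### B.5 Proof of Lemma A.3

Let $T'$ be an independent copy of $T$. The chi-squared divergence of the mixture from $N(0,I_n)$ satisfies
$$1+\chi^2=\mathrm Ee^{\nu^2|T\cap T'|}\le\Big\{1+\frac kn(e^{\nu^2}-1)\Big\}^k\le\exp(e^{1/2}-1)<2.$$
The first inequality holds because a convex function of a sum has no larger expectation under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Finally, $\mathrm{TV}\le(\chi^2)^{1/2}/2<1/2$. ∎
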